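\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[numbers,sort&compress]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Sset}{\mathcal{S}}
\newcommand{\Aset}{\mathcal{A}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Fil}{\mathsf{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}

\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]

\title{Idle Actions Make Dueling Q-Learning Minimax Optimal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Q-learning needs order $H^4/\eps^2$ samples per state-action pair to solve a discounted Markov decision process (MDP) to accuracy $\eps$, where $H=1/(1-\gamma)$. The minimax rate is $H^3/\eps^2$. Dueling Q-learning shares every update among the actions of a state, and its empirical lead is known to grow when actions that do nothing are added to the problem. This paper proves that such idle actions change its order of sample complexity. Take any MDP with $m_0$ actions and append at least $Cm_0H^2$ idle actions. Under uniform sampling, unmodified dueling Q-learning with a single constant step-size then has a joint spectral radius whose distance from one does not shrink with the horizon. For $\eps\le H^{-1/2}$, its last iterate is $\eps$-accurate and its greedy policy is $\eps$-optimal after $\widetilde O(H^3/\eps^2)$ samples per pair. Both ingredients are needed: Q-learning with idle actions, and dueling Q-learning without them, require $\Omega(H^4/\eps^2)$ samples for all constant gains. The order $H^2$ is sharp, since for large $H$ any number of idle actions between $1$ and $H^2$ can leave the recursion unstable. The proofs rest on a positive switching system hidden in the dueling update and on a dimension-free inequality for maxima of Gaussian vectors.
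\end{abstract}

\section{Introduction}
Q-learning~\cite{watkins} and its deep version~\cite{mnih} estimate optimal action values from sampled transitions. The dueling architecture~\cite{wang} writes these values as a state term plus a centered action term. Wang et al.\ illustrated the benefit with a policy-evaluation experiment in a corridor. They enlarged the action set with no-op actions, and the lead of the dueling network grew. Whether dueling improves the \emph{order} of the sample complexity of control, and what such actions contribute, is not explained by the existing theory.

Lee~\cite{lee} recently described tabular dueling Q-learning as a switching linear system. With $m$ actions, value gain $\alpha$ and advantage gain $\beta$, the action-common part of the Bellman residual is amplified by
\[
\kappa:=m\alpha/\beta
\]
relative to the rest. Lee proved convergence and an $O(\sqrt\alpha)$ error bound when a joint spectral radius (JSR) is below one. Under uniform sampling, his explicit sufficient condition is $|\kappa-1|<(1-\gamma)/(1+\gamma)$. This is a small neighborhood of ordinary Q-learning, which has $\kappa=1$. The usual dueling update has $\alpha=\beta$, and so $\kappa=m$.

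We analyze this update when most actions leave the state unchanged. Such problems occur naturally, for instance in text games~\cite{zahavy}. Moreover, \emph{every} MDP can be put in this form by appending $N$ idle actions, that is, self-loops with zero reward. This does not change the optimal values, and sampling an idle action needs no call to the simulator. Nothing is assumed about the transitions of the original $m_0$ actions. Write $H=1/(1-\gamma)$, and let $h$ be $\beta$ divided by the number of state-action pairs. There are three results.

First, if $N\ge32m_0H^2$ and $\alpha=\beta\le1$, the JSR lies between $1-h$ and $1-h/2$ on every MDP (Theorem~\ref{thm:jsr}). For Q-learning it equals $1-h/H$. If instead $1\le N\le H^2$ and $H$ is large, there is an MDP on which the JSR exceeds one for every step-size (Theorem~\ref{thm:unstable}).

Second, the faster contraction is not paid for in noise. The error of the sampled recursion settles at $\widetilde O(\sqrt{\beta H^3})$, and so does the loss of its greedy policy (Theorem~\ref{thm:main}). This gives the minimax sample complexity for the last iterate, without batches, averaging or variance reduction (Corollary~\ref{cor:minimax}).

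Third, a lower bound valid for all $N$ and all constant gains (Theorem~\ref{thm:lower}) completes the following table of worst-case samples per state-action pair.
\begin{center}
\begin{tabular}{lcc}
\toprule
 & $N=0$ & $N\ge Cm_0H^2$\\
\midrule
Q-learning & $\Omega(H^4/\eps^2)$ & $\Omega(H^4/\eps^2)$\\
Dueling Q-learning & $\Omega(H^4/\eps^2)$ & $\widetilde\Theta(H^3/\eps^2)$\\
\bottomrule
\end{tabular}
\end{center}

The mechanism is simple to describe. The target of an idle action at $s$ is $\gamma\max_aQ(s,a)$. When such actions dominate, the action mean used by the dueling decomposition follows the action maximum. The algorithm then performs value iteration at rate $hH$, while it averages sampling noise at the slower rate $h$.

The results concern uniform i.i.d.\ sampling, and the minimax bound is proved for $\eps\le H^{-1/2}$. Artificial padding multiplies memory and arithmetic by at least order $H^2$. We use it to determine what dueling can achieve statistically, and make no claim of computational efficiency.

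\section{Related Work}
The tabular dueling update was derived by Daley et al.~\cite{daley}. Tang et al.~\cite{tang} proved convergence of the related VA-learning algorithm and listed the off-policy stability of dueling as an open question. Nagarajan et al.~\cite{nagarajan} observed that amplifying the action mean speeds up learning and reduces overestimation. Saha et al.~\cite{saha} obtained finite-time bounds for an importance-weighted variant under Markovian sampling. Their contraction gaps are at most proportional to $1-\gamma$. Our starting point is the two-gain recursion of~\cite{lee} and the switching representation of~\cite{lee,leeswitch}. None of these works shows an improved horizon exponent in the sample complexity.

Li et al.~\cite{li} showed that the $H^4$ dependence of Q-learning is tight and is caused by maximization bias. Our lower bound adapts their idea of combining tied actions with a slowly converging state. The minimax rate is due to Azar et al.~\cite{azar}; see~\cite{zurek} for a self-contained lower bound for policy learning. The rate is attained by model-based methods, by variance reduction~\cite{sidford,wainwright} and, for sufficiently small $\eps$, by averaging~\cite{polyak}. Several of these methods allow larger $\eps$ than we do. The contribution here is that the plain dueling recursion attains it.

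Averaging errors more slowly than values are propagated is the principle behind advantage learning~\cite{baird} and dynamic policy programming~\cite{dpp}. The closest analysis is that of Kozuno et al.~\cite{kozuno}, who treat a synchronous batched method of this type. They obtain the minimax rate for a nonstationary policy when $\eps\le H^{-1/2}$, and for the last policy when $\eps\le H^{-1}$. We show that idle actions produce this behavior inside dueling Q-learning. Our Gaussian inequality, Lemma~\ref{lem:gauss}, gives both the last table and the last policy for $\eps\le H^{-1/2}$. Its proof uses a rotation in the manner of Maurey and Pisier~\cite{pisier}. We do not know an earlier statement of it.

\section{Preliminaries}
\subsection{Notation}
We write $\norm{\cdot}$ for the maximum norm and its induced matrix norm, and $\norm{X}_{L^q}=(\E|X|^q)^{1/q}$. Inequalities, absolute values, squares and maxima of vectors are entrywise. The letters $c$ and $C$ denote positive universal constants that may change between occurrences.

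\subsection{Switched linear systems}
The JSR of a finite matrix family $\mathcal H$ is
\[
\rho(\mathcal H):=\lim_{k\to\infty}\max_{A_1,\dots,A_k\in\mathcal H}\norm{A_k\cdots A_1}^{1/k}.
\]
It is the worst exponential rate of $e_{k+1}=A_ke_k$ over all choices $A_k\in\mathcal H$.

\subsection{Discounted Markov decision processes}
Consider a finite MDP with states $\Sset$, actions $\Aset$, rewards $r(s,a,s')\in[0,1]$ and discount $\gamma\in[1/2,1)$. Put $m=|\Aset|$ and $n=|\Sset|m$, and let $P\in\R^{n\times|\Sset|}$ be the transition matrix. For a stochastic policy $\mu$, define
\[
(\Gamma^\mu Q)(s)=\sum_a\mu(a\mid s)Q(s,a),\qquad (Ux)(s,a)=x(s).
\]
Let $\bar\Gamma$ correspond to the uniform policy, and set $\Pi=U\bar\Gamma$, $\Pi_\perp=I-\Pi$ and $\bar P=\bar\Gamma P$. The Bellman optimality operator is $F$, its fixed point is $Q^\star$, and $V^\star(s)=\max_aQ^\star(s,a)$. The value of a policy $\pi$ is $V^\pi$.

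With $\Delta:=UV^\star-Q^\star\ge0$, define $\M(e)(s):=\max_a(e-\Delta)(s,a)$. Then
\[
F(Q^\star+e)-Q^\star=\gamma P\M(e),\qquad \M(0)=0,\qquad \M(e+Ux)=\M(e)+x.
\]
At each state, $\M(e)-\M(e')$ lies between the smallest and largest entries of $e-e'$. Hence, as in~\cite{lee}, some stochastic policy $\mu$ satisfies
\begin{equation}\label{eq:selector}
\M(e)-\M(e')=\Gamma^\mu(e-e').
\end{equation}

\begin{definition}
The \emph{mobility} of an MDP is $p:=\max_s(1-\bar P(s,s))$. The \emph{$N$-padding} of a base MDP with $m_0$ actions adds, at every state, $N$ \emph{idle} actions that stay there with reward zero.
\end{definition}
We have $\norm{\bar P-I}\le2p$. An $N$-padding has $m=m_0+N$ and $p\le m_0/m$. Since $\gamma V^\star\le V^\star$, padding preserves $V^\star$ and the optimal values of the base actions. A deterministic policy has value zero wherever it idles. Replacing its idle actions by arbitrary base actions therefore cannot lower its value.

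Let $\sigma^2(s,a)$ be the variance of $r(s,a,s')+\gamma V^\star(s')$ for $s'\sim P(\cdot\mid s,a)$. The next lemma is a form of the total-variance bound of~\cite{azar}.

\begin{lemma}\label{lem:variance}
The vector $\Phi:=2HV^\star-(V^\star)^2$ satisfies $0\le\Phi\le H^2\one$ and $\sigma^2+\gamma P\Phi\le U\Phi$. For every policy $\pi$, $\norm{(I-\gamma\Gamma^\pi P)^{-1}\Gamma^\pi\sigma}\le H^{3/2}$. Moreover, $\norm{\bar\Gamma\sigma^2}\le pH^2$.
\end{lemma}
\begin{proof}
The function $f(t)=2Ht-t^2$ is increasing and concave on $[0,H]$, and $f(0)=0$. For $X=r(s,a,s')+\gamma V^\star(s')\in[0,H]$,
\[
\gamma(P\Phi)(s,a)\le\E f(X)=f(Q^\star(s,a))-\sigma^2(s,a)\le\Phi(s)-\sigma^2(s,a).
\]
Iterating gives $(I-\gamma\Gamma^\pi P)^{-1}\Gamma^\pi\sigma^2\le\Phi$, and the second claim follows from the Cauchy--Schwarz inequality. Finally, $X$ is constant on $\{s'=s\}$, so $\sigma^2(s,a)\le H^2(1-P(s\mid s,a))$.
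\end{proof}

\section{Standard deterministic Q-learning}
Throughout, state-action pairs are sampled uniformly and $h:=\beta/n$. The mean recursion of Q-learning with step-size $\beta\le1$ is $Q_{k+1}=Q_k+h(F(Q_k)-Q_k)$. Its switching family $\mathcal A^Q$ consists of the matrices $(1-h)I+h\gamma P\Gamma^\pi$ with $\pi$ deterministic. They are nonnegative and all their row sums equal $1-h/H$. Thus, on every MDP, padded or not,
\begin{equation}\label{eq:qjsr}
\rho(\mathcal A^Q)=1-h/H.
\end{equation}

\section{Deterministic dueling Q-learning}
The mean recursion of dueling Q-learning~\cite{lee} is
\begin{equation}\label{eq:det}
Q_{k+1}=Q_k+h(\kappa\Pi+\Pi_\perp)(F(Q_k)-Q_k).
\end{equation}
By~\eqref{eq:selector}, the error $e_k=Q_k-Q^\star$ obeys $e_{k+1}=A_{\mu_k}e_k$ for suitable policies $\mu_k$, where
\[
A_\mu:=I-h(\kappa\Pi+\Pi_\perp)(I-\gamma P\Gamma^\mu).
\]
Let $\mathcal A^{VA}(\alpha,\beta)$ be the family of the $A_\pi$ with $\pi$ deterministic.

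\subsection{Lifted coordinates}
For large $\kappa$ the matrices $A_\mu$ have negative entries. We pass to coordinates in which the main part of the dynamics is order preserving. Set
\[
\ell:=2\gamma H=2H-2,\qquad b:=\frac{\kappa-1}{2H},\qquad \lambda:=1+2b-\ell .
\]
The following identity includes a noise term for later use.

\begin{lemma}\label{lem:lift}
Suppose that, for some sequences $v_k\in\R^{|\Sset|}$ and $w_k\in\R^n$,
\begin{equation}\label{eq:error}
e_{k+1}=e_k+(\kappa\Pi+\Pi_\perp)\{h(\gamma Pv_k-e_k)+\beta w_k\}.
\end{equation}
Start from $Z_0=\Pi_\perp e_0$, $x_0=0$ and $z_0=\bar\Gamma e_0/\ell$. With $u_k:=v_k-x_k$ and $y_k:=v_k-\ell(z_k-x_k)$, define
\begin{align}
Z_{k+1}&=(1-h)Z_k+\beta\Pi_\perp w_k,\notag\\
x_{k+1}&=x_k+h\{y_k-x_k+\ell(z_k-x_k)\}=x_k+hu_k,\label{eq:x}\\
z_{k+1}&=z_k+h\{(1+b)(y_k-z_k)+(b-\ell)(x_k-z_k)\}+hb(\bar P-I)u_k+\tfrac{\kappa\beta}{\ell}\bar\Gamma w_k.\label{eq:z}
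\end{align}
Then
\begin{equation}\label{eq:decomp}
e_k=Z_k+\gamma Px_k+\ell U(z_k-x_k).
\end{equation}
In particular, $v_k=\M(e_k)$ implies $y_k=\M(Z_k+\gamma Px_k)$. The same holds with $\Gamma^{\mu_k}$ in place of $\M$.
\end{lemma}
\begin{proof}
Put $Y_k=\ell(z_k-x_k)$. Since $b(\ell+2)=\kappa-1$, the term in braces in~\eqref{eq:z} equals $(1+b)u_k-\kappa Y_k/\ell$. Since $b\ell=\gamma(\kappa-1)$, it follows that
\[
Y_{k+1}-Y_k=h\{(\kappa-1)\gamma\bar Pu_k-\kappa Y_k\}+\kappa\beta\bar\Gamma w_k .
\]
Identity~\eqref{eq:decomp} holds at $k=0$. If it holds at $k$, then $\gamma Pv_k-e_k=\gamma Pu_k-UY_k-Z_k$. As $\Pi Z_k=0$, equation~\eqref{eq:error} becomes
\[
e_{k+1}-e_k=(Z_{k+1}-Z_k)+h\gamma Pu_k+U(Y_{k+1}-Y_k),
\]
which proves~\eqref{eq:decomp} at $k+1$.
\end{proof}

Write $\theta=(x,z)$. When $y=\Gamma^\mu(\phi+\gamma Px)$, equations~\eqref{eq:x} and~\eqref{eq:z}, without the last two terms of~\eqref{eq:z}, map $\theta$ to $L_\mu\theta+T_\mu\phi$, where
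\[
L_\mu:=\begin{bmatrix}(1-h-h\ell)I+h\gamma\Gamma^\mu P&h\ell I\\ h(b-\ell)I+h(1+b)\gamma\Gamma^\mu P&(1-h\lambda)I\end{bmatrix},
\qquad
T_\mu:=h\begin{bmatrix}\Gamma^\mu\\(1+b)\Gamma^\mu\end{bmatrix}.
\]
For intuition, a large $b$ keeps $z$ near $(x+y)/2$. Then~\eqref{eq:x} is approximately value iteration with step $hH$.

\begin{lemma}\label{lem:positive}
Let $\kappa\ge4H^2$ and $h\kappa\le1$. Then $H\le\ell\le b$ and $1+b\le\lambda\le\kappa$, and $L_\mu$ and $T_\mu$ are nonnegative. The following hold for arbitrary stochastic policies.
\begin{enumerate}
\item[(a)] With $o:=(\one,(1-\frac1{4H})\one)$,
\[
L_\mu o=o-h(d_1\one,d_2\one),\qquad d_1=\frac{H+1}{2H},\qquad d_2=\frac{3+2b+\ell}{4H}\ge\frac12+\frac b{4H}.
\]
\item[(b)] Let $\theta_{k+1}=L_{\mu_k}\theta_k+h(f_k,f_k')$. Suppose that $\norm{\theta_0}\le\epsilon_0$, $\norm{f_k}\le\epsilon_k$ and $\norm{f'_k}\le(1+b)\epsilon_k/H$, where $\epsilon_{k+1}\ge(1-h/4)\epsilon_k$. Then $\norm{\theta_k}\le4\epsilon_k$.
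\item[(c)] Fix a coordinate of $\theta$, and let $\eta_j^\top$ be the corresponding row of $L_{\mu_0}\cdots L_{\mu_{j-1}}T_{\mu_j}$. Then $\tau_j:=\eta_j^\top\one$ does not depend on the policies, and
\[
\sum_j\tau_j\le H,\qquad\sum_j\eta_j^\top\sigma^2\le H^2,\qquad\sum_j\eta_j^\top\sigma\le H^{3/2}.
\]
Also, $\tau_j\le2hH$ for a coordinate of $x$, and $\tau_j\le h(1+b)$ for a coordinate of $z$.
\end{enumerate}
\end{lemma}
\begin{proof}
The preliminary inequalities, nonnegativity and (a) follow by substitution.

For (b), note that $|(f_k,f'_k)|\le2\epsilon_k(d_1\one,d_2\one)$. If $|\theta_k|\le4\epsilon_ko$, then (a) gives
\[
|\theta_{k+1}|\le4\epsilon_k\{o-\tfrac h2(d_1\one,d_2\one)\}\le4\epsilon_k(1-h/4)o\le4\epsilon_{k+1}o .
\]

For (c), suppose that $\Psi\ge0$ and $\phi+\gamma P\Psi\le U\Psi$. Then $L_\mu(\Psi,\Psi)+T_\mu\phi\le(\Psi,\Psi)$. By iteration, all partial sums of $\sum_j\eta_j^\top\phi$ are at most $\norm\Psi$. The choices $(\phi,\Psi)=(\one,H\one)$ and $(\sigma^2,\Phi)$ bound the first two sums, and Cauchy--Schwarz bounds the third.

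On vectors $(t\one,t'\one)$, every $L_\mu$ acts as the same substochastic $2\times2$ matrix $S$. Thus $\tau_j$ is an entry of $hS^j(1,1+b)^\top$, and is at most $h(1+b)$. Let $(t_j,t'_j)$ be the first row of $S^j$. Then $t_j\le1$, $t'_0=0$ and $t'_{j+1}=h\ell t_j+(1-h\lambda)t'_j$. Hence $t'_j\le\ell/\lambda\le\ell/(1+b)$. For a coordinate of $x$, this gives $\tau_j\le h(1+\ell)\le2hH$.
\end{proof}

\subsection{A horizon-free JSR bound}
\begin{theorem}\label{thm:jsr}
Suppose that $m\ge3$, $p\le1/(32H^2)$, $\kappa\ge4H^2$ and $\alpha\le1$. Then
\[
1-h\le\rho(\mathcal A^{VA}(\alpha,\beta))\le1-h/2,
\]
and~\eqref{eq:det} converges to $Q^\star$ from every initial table. In particular, this holds for $\alpha=\beta\le1$ on the $N$-padding of every MDP when $N\ge32m_0H^2$.
\end{theorem}
\begin{proof}
Here $h\kappa=\alpha/|\Sset|\le1$. Let $e_{k+1}=A_{\mu_k}e_k$ for arbitrary stochastic policies. Apply Lemma~\ref{lem:lift} with $v_k=\Gamma^{\mu_k}e_k$ and $w_k=0$. Then $Z_k=(1-h)^kZ_0$ and
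\[
\theta_{k+1}=L_{\mu_k}\theta_k+h\bigl(0,\,b(\bar P-I)u'_k\bigr)+O(\norm{Z_k}),\qquad
u_k':=(\gamma\Gamma^{\mu_k}P-I)x_k+\ell(z_k-x_k).
\]
The implied constants here and below do not depend on $k$ or on the policies.

If $|\theta_k|\le t\,o$, then $\norm{u'_k}\le(2+2\ell)t\le4Ht$, and so $\norm{b(\bar P-I)u'_k}\le bt/(4H)$. By Lemma~\ref{lem:positive}(a), the sum of the first two terms is at most $(1-h/2)t\,o$ in absolute value. It follows that $\norm{\theta_k}=O((1-h/2)^k\norm{e_0})$, and~\eqref{eq:decomp} gives the same bound for $e_k$. This proves the upper bound and convergence.

Since $m\ge3$, some $e\ne0$ has $\Pi e=0$ and $\Gamma^\pi e=0$. Then $A_\pi e=(1-h)e$, which proves the lower bound.
\end{proof}

Compared with~\eqref{eq:qjsr}, the contraction gap is larger by a factor of at least $H/2$ at the same advantage gain. The next result shows that order $H^2$ idle actions are necessary when $\alpha=\beta$. We do not claim that the dependence on $m_0$ is sharp.

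\begin{theorem}\label{thm:unstable}
Let $m_0\ge2$, $H\ge1000m_0^2$ and $1\le N\le H^2$. There is a base MDP whose $N$-padding has $\rho(\mathcal A^{VA}(\beta,\beta))>1$ for every $\beta>0$. On it, $Q^\star$ is an unstable fixed point of~\eqref{eq:det}.
\end{theorem}
\begin{proof}
Let the states form a cycle, whose length is chosen below. Every base action moves one step forward with reward one. Tables that are constant over the base actions of each state form an invariant subspace. The idle actions have gap one, so near $Q^\star$ the error in this subspace evolves by $A_\pi$, where $\pi$ always takes the first base action. It suffices to find an unstable eigenvector in this subspace.

Let $\omega$ be a root of unity whose order is the cycle length. Put $\zeta=\gamma\omega$ and
\[
N'=(1-1/m)N,\qquad t_0=1+N'/H,\qquad t_1=m-N'=1+(1-1/m)m_0 .
\]
Consider errors equal to $\omega^sa_1$ on the base actions at $s$, and to $\omega^sa_0$ on the idle ones. On $(a_1,a_0)$, the matrix $(A_\pi-I)/h$ acts as
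\[
\begin{bmatrix}t_1&N'\\t_1-1&1+N'\end{bmatrix}\begin{bmatrix}\zeta-1&0\\\gamma&-1\end{bmatrix}.
\]
Its characteristic equation is $\tau^2+(t_0+t_1(1-\zeta))\tau+m(1-\zeta)=0$. For $\operatorname{Re}\tau\ge0$, this says
\[
\zeta=f(\tau):=1+\frac{\tau(\tau+t_0)}{m+t_1\tau}.
\]
For real $y$, a direct calculation gives
\[
1-|f(\mathrm iy)|^2=\frac{y^2(D-y^2)}{m^2+t_1^2y^2},\qquad
D:=2m-t_0^2-2t_0t_1=N'\Bigl(2-\frac1{N'}-\frac{N'}{H^2}-\frac{2(1+t_1)}H\Bigr).
\]
Since $2/3\le N'\le H^2$ and $t_1\le3m_0/2$, we have $D\ge N'/4\ge N/6$. Hence $m\le9m_0D$ and $t_1^2D/2\le7m_0^2D^2$. At $y^2=D/2$,
\[
1-|f(\mathrm iy)|^2\ge\frac1{352m_0^2}>\frac2H>1-\gamma^2 .
\]
So $|f(\mathrm iy)|<\gamma$, while $|f(t+\mathrm iy)|\to\infty$ as $t\to\infty$. Therefore some $\tau$ with positive real part has $|f(\tau)|=\gamma$. Choose $\omega$ close to $f(\tau)/\gamma$. By continuity, the characteristic equation still has a root $\tau'$ with positive real part. Then $|1+h\tau'|>1$ for all $h>0$.
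\end{proof}

\section{Stochastic dueling Q-learning}
At time $k$, draw $(s_k,a_k)$ uniformly and independently of the past, and draw $s'_k\sim P(\cdot\mid s_k,a_k)$. The sampled update of~\cite{lee} changes only the entries at $s_k$:
\begin{equation}\label{eq:alg}
\begin{aligned}
\delta_k&=r(s_k,a_k,s_k')+\gamma\max_aQ_k(s'_k,a)-Q_k(s_k,a_k),\\
Q_{k+1}(s_k,a)&=Q_k(s_k,a)+\bigl[\alpha+\beta(\one\{a=a_k\}-1/m)\bigr]\delta_k,\qquad a\in\Aset .
\end{aligned}
\end{equation}
The table $Q_0$ is deterministic. The case $\alpha=\beta$ is the dueling update of~\cite{daley}, and $\alpha=\beta/m$ is Q-learning.

Let $\one_i$ be the basis vector of the pair $i$. The error $e_k=Q_k-Q^\star$ satisfies~\eqref{eq:error} with $v_k=\M(e_k)$ and the martingale difference $w_k=\one_{(s_k,a_k)}\delta_k-(F(Q_k)-Q_k)/n$. We split $w_k=\xi_k+\tilde w_k$, where
\[
\xi_k:=\one_{(s_k,a_k)}\{r(s_k,a_k,s'_k)+\gamma V^\star(s'_k)-Q^\star(s_k,a_k)\}
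\]
is i.i.d.\ with mean zero and covariance $\operatorname{diag}(\sigma^2)/n$.

\subsection{Finite-time error bound analysis}
\begin{theorem}\label{thm:main}
There are universal constants $c_0\in(0,1/32]$ and $C$ with the following property. Let $K\ge1$ and $q\ge\log(4nK)$, and suppose that
\[
p\le c_0H^{-2},\qquad 4H^2\le\kappa\le2m,\qquad \beta q\le c_0H^{-4}.
\]
Let $Q_k$ follow~\eqref{eq:alg}, let $\pi_k$ be greedy for $Q_k$, and put
\[
\nu:=\sqrt{\beta qH^3},\qquad B_k:=H^2(1+\norm{Q_0-Q^\star})(1-h/4)^k+\nu .
\]
Then
\[
\norm{\max_{0\le k\le K}\frac{\norm{Q_k-Q^\star}+\norm{V^\star-V^{\pi_k}}}{B_k}}_{L^q}\le C .
\]
\end{theorem}

The difficulty lies in the last term of~\eqref{eq:decomp}. Bounding $x_k$ and $z_k$ separately would lose the factor $\ell\approx2H$. By~\eqref{eq:x}, we must instead control the velocity of $x_k$, which is essentially a maximum over exponentially many policy sequences. Lemma~\ref{lem:gauss} does this with no dependence on their number.

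\begin{proof}
For random vectors $X_k$ and positive numbers $D_k$, write $X_k\preceq D_k$ if
\[
\Bigl\lVert\max_{0\le k\le K}\norm{X_k}/D_k\Bigr\rVert_{L^q}\le C,
\]
with $C$ independent of $c_0$. Since $q\ge\log(4nK)$, a maximum over at most $(4nK)^2$ variables costs a factor of at most $e^2$ in $L^q$. It therefore suffices to check such bounds for one coordinate and one time.

Let $\Lambda:=\max_{k\le K}\norm{e_k}/B_k$ and $\bar\Lambda:=\norm\Lambda_{L^q}$. This is finite because $\Lambda$ takes finitely many values. Put $B'_k:=(1+\sqrt{c_0}\bar\Lambda)B_k$. For $t\in\{1,\lambda\}$, define
\[
\Fil^t_k(w):=\beta\sum_{0\le j<k}(1-ht)^{k-1-j}w_j .
\]
Since $B_{j+1}\ge(1-h/4)B_j$,
\begin{equation}\label{eq:envelope}
(1-ht)^{k-1-j}B_j\le\tfrac43(1-ht/2)^{k-1-j}B_k,\qquad j<k .
\end{equation}
We use the variables of Lemma~\ref{lem:lift}. Lemma~\ref{lem:positive} applies because $h\kappa\le2\beta\le1$.

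\emph{Step 1: a Gaussian reference system.}
Lemma~\ref{lem:coupling} couples the $\xi_j$ with i.i.d.\ Gaussian vectors $g_j$, $j\in\mathbb Z$, of the same covariance. Define the stationary sequence
\[
G_k:=\beta\sum_{-\infty<j<k}(1-h)^{k-1-j}g_j .
\]
Lemma~\ref{lem:reference} provides a solution $\theta^\circ_k=(x^\circ_k,z^\circ_k)$ of~\eqref{eq:x} and~\eqref{eq:z}, with the last two terms of~\eqref{eq:z} deleted and with $y^\circ_k=\M(G_k+\gamma Px^\circ_k)$, such that
\begin{equation}\label{eq:refbounds}
G_k,\ \theta_k^\circ\preceq\nu,\qquad z^\circ_k-x^\circ_k,\ y^\circ_k-x^\circ_k\preceq\nu/H .
\end{equation}

\emph{Step 2: the perturbations.}
We have
\[
Z_k-G_k=(1-h)^k(\Pi_\perp e_0-G_0)+\Fil^1_k(\xi-g)-U\bar\Gamma\Fil^1_k(\xi)+\Pi_\perp\Fil^1_k(\tilde w).
\]
Apply Lemmas~\ref{lem:coupling} and~\ref{lem:martingale}, and use $G_0\preceq1$, $\beta qH\le\nu/H^2$ and $\sqrt{\beta q}\le\sqrt{c_0}/H^2$. This gives a decomposition
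\begin{equation}\label{eq:split}
Z_k-G_k=\phi_k+\psi_k,\qquad|\phi_k|\le a\sigma,\qquad aH^{3/2}\preceq\nu/H,\qquad\psi_k\preceq B'_k/H^2 .
\end{equation}
The bound on $a$ uses $(\beta q)^{3/4}H^{3/2}=\nu(\beta q)^{1/4}\le\nu/H$.

Put $\omega_k:=(\kappa/\ell)\bar\Gamma\Fil^\lambda_k(w)$. As $\kappa/\ell\le2\lambda$, Lemma~\ref{lem:martingale} also bounds $\omega_k$. Next, $x_k=h\sum_{j<k}(1-h)^{k-1-j}v_j$ and $\norm{v_j}\le\norm{e_j}$, so~\eqref{eq:envelope} gives $\norm{u_k}\le4\Lambda B_k$. Since $\norm{\bar P-I}\le2c_0/H^2$, we obtain
\begin{equation}\label{eq:small}
\omega_k,\ (\bar P-I)u_k\preceq B'_k/H^2 .
\end{equation}

\emph{Step 3: comparison.}
Let $\hat\theta_k:=(x_k-x_k^\circ,\ z_k-\omega_k-z_k^\circ)$. By~\eqref{eq:selector}, some policy $\mu_k$ satisfies
\begin{equation}\label{eq:ydiff}
y_k-y^\circ_k=\Gamma^{\mu_k}\{\gamma P(x_k-x_k^\circ)+\phi_k+\psi_k\}.
\end{equation}
The recursion for $\omega_k$ cancels the last term of~\eqref{eq:z}, so
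\[
\hat\theta_{k+1}=L_{\mu_k}\hat\theta_k+T_{\mu_k}\phi_k+h\bigl(\Gamma^{\mu_k}\psi_k+\ell\omega_k,\ (1+b)\Gamma^{\mu_k}\psi_k+b(\bar P-I)u_k\bigr).
\]
Fix a sample path and regard this as a linear recursion. By Lemma~\ref{lem:positive}(c), the response to $(\phi_k)$ is at most $aH^{3/2}$. The initial state and the other inputs satisfy Lemma~\ref{lem:positive}(b) with $\epsilon_k=\Xi B'_k/H$, where
\[
\Xi:=\frac{H\lVert\hat\theta_0\rVert}{B'_0}+2H^2\max_{k\le K}\frac{\norm{\psi_k}+\norm{\omega_k}+\norm{(\bar P-I)u_k}}{B'_k}.
\]
By~\eqref{eq:refbounds}--\eqref{eq:small}, $\norm\Xi_{L^q}\le C$. Hence $\hat\theta_k\preceq B'_k/H$.

It follows that $Z_k,x_k\preceq B'_k$ and $z_k-x_k\preceq B'_k/H$. Now~\eqref{eq:decomp} gives $e_k\preceq B'_k$, that is,
\[
\bar\Lambda\le C(1+\sqrt{c_0}\bar\Lambda).
\]
Choose $c_0$ so that $C\sqrt{c_0}\le1/2$. Then $\bar\Lambda\le2C$, and $B'_k\le2B_k$.

\emph{Step 4: the greedy policy.}
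For $\pi=\pi_k$, we have $y_k=\Gamma^\pi(Z_k+\gamma Px_k-\Delta)$. Therefore
\[
V^\star-V^\pi=(I-\gamma\Gamma^\pi P)^{-1}\Gamma^\pi\Delta=(I-\gamma\Gamma^\pi P)^{-1}\{\Gamma^\pi Z_k-(y_k-x_k)\}-x_k .
\]
By~\eqref{eq:refbounds}, \eqref{eq:split}, \eqref{eq:ydiff} and Step~3, both $Z_k-G_k$ and $y_k-x_k$ are $\preceq B_k/H$. The inverse has norm $H$, so these terms contribute $\preceq B_k$. Finally, Lemma~\ref{lem:reference} gives $|G_k|\le\chi_k\sigma$ with $\chi_k\preceq\sqrt{\beta q}$. By Lemma~\ref{lem:variance}, $G_k$ contributes at most $\chi_kH^{3/2}\preceq\nu$.
\end{proof}

\begin{corollary}\label{cor:minimax}
Take any base MDP, any $N\ge m_0H^2/c_0$ and any $Q_0\in[0,H]^n$. Let $0<\eps\le H^{-1/2}$ and $\delta\in(0,1)$. Run~\eqref{eq:alg} on the $N$-padding with
\[
q=C\log\frac{nH}{\eps\delta},\qquad\alpha=\beta=\frac{c\,\eps^2}{qH^3},\qquad K=\Bigl\lceil\frac{4n}\beta\log\frac{2H^3}{c\,\eps}\Bigr\rceil .
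\]
Then
\[
\max_{K\le k\le3K}\bigl(\norm{Q_k-Q^\star}+\norm{V^\star-V^{\pi_k}}\bigr)\le\eps
\]
both in expectation and with probability at least $1-\delta$. The expected number of base transitions drawn in $K$ steps is $Km_0/m=\widetilde O(|\Sset|m_0H^3/\eps^2)$.
\end{corollary}
\begin{proof}
Here $p\le c_0/H^2$ and $\kappa=m\ge4H^2$. Take $c\le c_0$ small, and then $C$ large enough that $q\ge\log(12nK/\delta)$. Theorem~\ref{thm:main} applies up to time $3K$, and $B_k\le(c+\sqrt c)\eps$ for $K\le k\le 3K$. The two claims follow from Jensen's inequality and from Markov's inequality in $L^q$.
\end{proof}

\subsection{Lower bound}
The next theorem allows the gains to be tuned to the instance.

\begin{theorem}\label{thm:lower}
There are universal constants $c,H_0>0$ with the following property. For $H\ge H_0$, $|\Sset|\ge4$, $m_0\ge2$ and $N\ge0$, there are an $N$-padded MDP and a table $Q_0\in[0,H]^n$ such that, for all $\alpha,\beta,\eps\in(0,1]$, if
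\[
\E\norm{Q_k-Q^\star}\le\eps\qquad\text{for all }K\le k\le3K,
\]
then
\[
\frac Kn\ge c\,\frac{H^3}{\eps^2}\max\Bigl\{1,\ \frac{m_0H}{m_0+N},\ \frac H\kappa\Bigr\}.
\]
\end{theorem}
Thus Corollary~\ref{cor:minimax} is tight up to logarithms. The bound is at least $cH^4/\eps^2$ if $N=0$ or $\kappa=1$.

\begin{proof}
The base MDP and the initial table are as follows.
\begin{itemize}
\item State $0$, and all states beyond $3$, are absorbing with zero reward and $Q_0=0$. Their errors remain zero.
\item State $1$ is absorbing with zero reward and $Q_0=H$.
\item At state $2$, the first base action loops and the other base actions lead to state $0$, all with zero reward. Here $Q_0=H$ on looping actions, including idle ones, and $Q_0=0$ otherwise.
\item At state $3$, every base action has reward one, stays with probability $\gamma$, and otherwise leads to state $0$. Here $Q_0=0$.
\end{itemize}
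Note that $h\le1/8$ and $h\kappa\le1/4$. We take expectations in~\eqref{eq:error} and use $1-t\ge e^{-2t}$ on $[0,1/2]$.

\emph{State 1.} Here $v_k\ge\bar\Gamma e_k$, so $\E(\bar\Gamma e_K)(1)\ge H(1-h\kappa/H)^K$. This is at most one. Hence, for large $H$,
\begin{equation}\label{eq:low1}
h\kappa K\ge H .
\end{equation}

\emph{State 2.} Put $f=(m_0-1)/m$. Let $a_k$ and $a'_k$ be the expected average errors of the looping and exiting actions. Set $M_k=a_k+fa'_k/(1-f)$ and $D_k=a_k-a'_k$. Then $M_0=D_0=H$ and
\[
M_{k+1}=(1-h\kappa)M_k+h\kappa\gamma\E v_k(2),\qquad D_{k+1}=(1-h)D_k+h\gamma\E v_k(2),
\]
where $\E v_k(2)\ge a_k=(1-f)M_k+fD_k$.

The number $t=1/(1+\gamma fH)$ satisfies $\gamma\{(1-f)(1-t)+f\}=1-t$. By induction, $D_k\ge H(1-ht)^k$ and $M_k\ge(1-t)H(1-ht)^k$. Since $D_K\le2$, for large $H$ we obtain
\begin{equation}\label{eq:low2}
(1-h)^K\le2/H,\qquad hK\ge2/t\ge\max\{2,\ m_0H/(2m)\}.
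\end{equation}
By~\eqref{eq:low1} and~\eqref{eq:low2}, it remains to show that $1/\beta\ge cH^3/\eps^2$.

\emph{State 3: accuracy forces small fluctuations.} By symmetry, all base actions have the same expected error, which we now call $a_k$. Put $\bar a_k=\E(\bar\Gamma e_k)(3)$ and $X_k=e_k(3,1)-e_k(3,2)$. For some $\gamma'\in[\gamma^2,\gamma]$,
\begin{align*}
\bar a_{k+1}-\bar a_k&=h\kappa(\gamma'\E v_k(3)-\bar a_k),\\
\bar a_{k+1}-a_{k+1}&=(1-h)(\bar a_k-a_k)+h(\gamma'-\gamma^2)\E v_k(3).
\end{align*}
Start the second recursion at time $K$ and use~\eqref{eq:low2}. This gives $|\bar a_k-a_k|\le5\eps/H$ for $2K\le k\le3K$. Also $\E v_k(3)\ge a_k+\E|X_k|/2$. The first recursion therefore yields
\[
\bar a_{k+1}-\bar a_k\ge h\kappa\bigl(\E|X_k|/2-7\eps/H\bigr),\qquad 2K\le k<3K .
\]
Summing and using~\eqref{eq:low1}, we find a time $k\in[2K,3K)$ with $\E|X_k|\le18\eps/H$.

\emph{State 3: the fluctuations are not small.} For this $k$,
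\[
X_k=\beta\sum_{j<k}(1-h)^{k-1-j}\{w_j(3,1)-w_j(3,2)\}
\]
is the terminal value of a martingale. Let $J=\lceil1/h\rceil\le K$. Let $W$ count the times $j\in[k-J,k)$ at which $\norm{e_j}\le2$ and $(s_j,a_j,s'_j)=(3,1,0)$. At such a time $\delta_j\le3-H/2$, because $Q^\star(3,1)=1/(1-\gamma^2)\ge H/2$. The term in braces is $\delta_j+X_j/n$, and $(1-h)^{k-1-j}\ge1/4$. So the martingale increment has size at least $\beta H/16$.

Put $\mu=J/(nH)\in[1/(\beta H),2/(\beta H)]$. Markov's inequality gives $\E W\ge\mu/2$. Domination by a binomial variable gives $\E W^2\le\mu+\mu^2$. By the Paley--Zygmund inequality, $W\ge\max\{1,\mu/4\}$ with probability at least $\mu/(16(1+\mu))$.

Burkholder's weak-type inequality~\cite{burkholder} states that the square function $S$ of the martingale satisfies $t\,\Prob(S\ge t)\le C\E|X_k|$ for all $t>0$. Hence
\[
\frac{18\eps}H\ge\E|X_k|\ge c\,\beta H\sqrt{1+\mu}\,\frac\mu{1+\mu}\ge\frac c{\sqrt{1+\mu}}.
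\]
For large $H$ this gives $\mu\ge cH^2/\eps^2$, and so $1/\beta\ge cH^3/\eps^2$.
\end{proof}

\appendix
\section*{Appendix}
\section{Maxima of Gaussian vectors with the same law}
\begin{lemma}\label{lem:gauss}
Let $X$ and $X'$ be jointly Gaussian vectors of any finite dimension. Suppose that they have the same law, not necessarily centered, and that $\E(X_i'-X_i)^2\le s^2$ for all $i$. Then, for every real $t$,
\[
\E\exp\bigl\{t(\max_iX'_i-\max_iX_i)\bigr\}\le\exp(\pi^2t^2s^2/8).
\]
In particular, $\norm{\max_iX'_i-\max_iX_i}_{L^q}\le Cs\sqrt q$ for $q\ge2$.
\end{lemma}
\begin{proof}
Write $X=\bar X+Ag$ and $X'=\bar X+A'g$ with $g$ standard Gaussian. Since $AA^\top=A'A'^\top$, we have $A'=AO$ for an orthogonal matrix $O$. After adding an unused coordinate to $g$, we may assume that $\det O=1$. Then $O=e^S$ for a real skew-symmetric $S$ with eigenvalues $\mathrm i\varphi$, $|\varphi|\le\pi$. Put $Y=ASg$. The inequality $|\varphi|\le\frac\pi2|e^{\mathrm i\varphi}-1|$ gives $\E Y_i^2\le\pi^2s^2/4$. The cross-covariance $\Sigma_{ij}=\operatorname{Cov}(Y_i,X_j)=(ASA^\top)_{ij}$ is skew-symmetric.

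Let $I(x)$ be the smallest index that maximizes $x_i$. Tilting the Gaussian measure by $e^{tY_i}$ shifts each $X_j$ by $t\Sigma_{ij}$. Therefore
\[
\E e^{tY_{I(X)}}=\sum_ie^{t^2\E Y_i^2/2}\,\Prob(E_i),\qquad E_i:=\{I(X+t\Sigma_{i\cdot})=i\}.
\]
The events $E_i$ are disjoint. Indeed, let $i<j$. On $E_i$ we have $X_i\ge X_j+t\Sigma_{ij}$, whereas on $E_j$ we have $X_j>X_i-t\Sigma_{ij}$. Thus $\E e^{tY_{I(X)}}\le e^{\pi^2t^2s^2/8}$.

Now let $X(u)=\bar X+Ae^{uS}g$ for $0\le u\le1$. For each $u$, the pair $(X(u),\dot X(u))$ has the law of $(X,Y)$. The function $u\mapsto\max_iX_i(u)$ is Lipschitz, and its derivative equals $\dot X_{I(X(u))}(u)$ wherever it exists. Hence
\[
\max_iX'_i-\max_iX_i=\int_0^1\dot X_{I(X(u))}(u)\,du,
\]
and Jensen's inequality completes the proof.
\end{proof}

\section{Stochastic bounds}
This appendix uses the hypotheses of Theorem~\ref{thm:main} and the notation of its proof. We rely on two published results.

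\emph{Burkholder--Rosenthal inequality}~\cite[Theorem 4.1]{pinelis}. For real martingale differences $d_j$ with conditional variances $s_j^2$, and $q\ge2$,
\begin{equation}\label{eq:rosenthal}
\Bigl\lVert\sum_jd_j\Bigr\rVert_{L^q}\le C\sqrt q\,\Bigl\lVert\bigl(\sum_js_j^2\bigr)^{1/2}\Bigr\rVert_{L^q}+Cq\,\bigl\lVert\max_j|d_j|\bigr\rVert_{L^q}.
\end{equation}

\emph{Sakhanenko's coupling}~\cite{sakhanenko,zaitsev}. Let $X_1,\dots,X_J$ be independent and centered, with $t\,\E[|X_j|^3e^{t|X_j|}]\le\E X_j^2$ for some $t>0$ and all $j$. They can be coupled with independent centered Gaussian variables $Y_j$ of the same variances so that
\[
\E\exp\Bigl\{ct\max_{l\le J}\bigl|\sum_{j\le l}(X_j-Y_j)\bigr|\Bigr\}\le1+t\Bigl(\sum_j\E X_j^2\Bigr)^{1/2}.
\]
If $|X_j|\le H$, the hypothesis holds with $t=1/(2H)$.

\begin{lemma}\label{lem:coupling}
The samples can be coupled with i.i.d.\ vectors $g_j\sim\mathcal N(0,\operatorname{diag}(\sigma^2)/n)$, $j\in\mathbb Z$, so that
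\[
|\Fil^1_k(\xi-g)|\le a\sigma+a'\one,\qquad 0\le k\le K,
\]
for nonnegative random variables $a\preceq(\beta q)^{3/4}$ and $a'\preceq\beta qH$.
\end{lemma}
\begin{proof}
Divide time into blocks of length $J=\min\{K,\lceil1/h\rceil\}$ and construct the blocks independently. Within a block, give each pair $i$ a list of $J$ independent next states, to be used at its successive visits. The resulting values $X_{i,l}$ of $\xi(i)$ are centered, are bounded by $H$, and have variance $\sigma_i^2$. Sakhanenko's theorem, followed by interpolation with Brownian bridges, gives standard Brownian motions $W_i$ such that
\[
D_i:=\max_{t\le J}\Bigl|\sum_{l\le t}X_{i,l}-\sigma_iW_i(t)\Bigr|\quad\text{satisfies}\quad\norm{D_i}_{L^q}\le CHq,
\]
where $t$ ranges over integers. We make these constructions independent across $i$ and independent of the sequence of sampled pairs.

Measuring time from the start of the block, set $g_j(i)=\sigma_i\{W_i((j+1)/n)-W_i(j/n)\}$. Draw the $g_j$ outside the blocks independently. Let $N_i(j)$ count the visits to $i$ in the first $j$ steps of the block. Then
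\[
\Bigl|\sum_{l<j}(\xi_l-g_l)(i)\Bigr|\le D_i+\sigma_i\,|W_i(N_i(j))-W_i(j/n)| .
\]
Since $J/n\le2/\beta$ and $\beta q\le1$, inequality~\eqref{eq:rosenthal} gives $\norm{N_i(j)-j/n}_{L^q}\le C\sqrt{q/\beta}$. Conditioning on $N_i(j)$ shows that the Brownian increment has $L^q$ norm at most $Cq^{3/4}\beta^{-1/4}$. Take maxima over pairs, times and blocks.

Within a block, the weights $(1-h)^{k-1-j}$ increase with $j$. By summation by parts, the block contributes to $\Fil^1_k(\xi-g)(i)$ at most $2\beta$ times its largest weight times its largest absolute partial sum. If there are several blocks, then $(1-h)^J\le e^{-1}$, so their largest weights have a bounded sum. This proves the lemma.
\end{proof}

\begin{lemma}\label{lem:martingale}
For $t\in\{1,\lambda\}$,
\[
t\bar\Gamma\Fil^t_k(\xi)\preceq\nu/H^2,\qquad\Fil^1_k(\tilde w),\ t\bar\Gamma\Fil^t_k(\tilde w)\preceq\sqrt{\beta q}\,(1+\bar\Lambda)B_k .
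\]
\end{lemma}
\begin{proof}
Since $4H^2\le\kappa\le2m$, we have $t\le1+\kappa/H\le3m/H$. A coordinate of $\bar\Gamma\xi_j$ is bounded by $H/m$. By Lemma~\ref{lem:variance}, its variance is at most $pH^2/(nm)\le1/(nm)$. Thus~\eqref{eq:rosenthal} bounds the $L^q$ norm of a coordinate of $t\bar\Gamma\Fil^t_k(\xi)$ by
\[
C\sqrt{\beta qt/m}+C\beta qHt/m\le C\sqrt{\beta q/H}=C\nu/H^2 .
\]

The vector $\tilde w_j$ is $\one_{(s_j,a_j)}\{\gamma v_j(s'_j)-e_j(s_j,a_j)\}$ minus its conditional mean. Its coordinates are bounded by $4\norm{e_j}$ and have conditional variance at most $4\norm{e_j}^2/n$. For $\bar\Gamma\tilde w_j$, both bounds are divided by $m$. Insert $\norm{e_j}\le\Lambda B_j$ and~\eqref{eq:envelope} in the right side of~\eqref{eq:rosenthal}. The resulting bounds are
\[
C(\sqrt{\beta q}+\beta q)\bar\Lambda B_k\qquad\text{and}\qquad C(\sqrt{\beta qt/m}+\beta qt/m)\bar\Lambda B_k ,
\]
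and both are at most $C\sqrt{\beta q}\,\bar\Lambda B_k$.
\end{proof}

\begin{lemma}\label{lem:reference}
There are random variables $\chi_k\preceq\sqrt{\beta q}$ with $|G_k|\le\chi_k\sigma$. The reference system in Step~1 of the proof of Theorem~\ref{thm:main} has a solution that satisfies~\eqref{eq:refbounds}.
\end{lemma}
\begin{proof}
The Gaussian variable $G_k(i)$ has variance at most $\beta\sigma_i^2$. Let $\chi_k=\max_i|G_k(i)|/\sigma_i$, with $0/0=0$. Then $\norm{\chi_k}_{L^q}\le C\sqrt{\beta q}$ for every $k\in\mathbb Z$. In particular, $G_k\preceq H\sqrt{\beta q}\le\nu$.

\emph{Construction.} One step of the reference system is
\[
\theta\longmapsto\max_\pi\{L_\pi\theta+T_\pi(G_k-\Delta)\},
\]
and a single deterministic policy attains the maximum in all coordinates. By Lemma~\ref{lem:positive}(a), this map is a $(1-h/2)$-contraction in the maximum norm weighted by $o$. Let $\theta^J_k$ be the state at time $k$ when the system starts from zero at time $k-J$. Since $G$ is stationary and integrable, $\sum_J\lVert\theta_k^{J+1}-\theta^J_k\rVert$ has finite expectation. So $\theta^J_k$ converges almost surely to a solution $\theta_k^\circ$. By Fatou's lemma, moment bounds that are uniform in $J$ pass to the limit.

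The matrices are nonnegative, so each coordinate of $\theta^J_k$ equals $\max_{\boldsymbol\pi}X_{\boldsymbol\pi}(k)$, where
\[
X_{\boldsymbol\pi}(k):=\sum_{j<J}\eta_j^\top(G_{k-1-j}-\Delta).
\]
Here $\boldsymbol\pi$ ranges over sequences of $J$ deterministic policies, and the $\eta_j$ are the corresponding nonrandom rows from Lemma~\ref{lem:positive}(c).

\emph{Size.} For an upper bound on the maximum, drop $\Delta\ge0$. For a lower bound, use an optimal policy at every step, which eliminates $\Delta$. By Cauchy--Schwarz and Lemma~\ref{lem:positive}(c),
\[
\bigl|\max_{\boldsymbol\pi}X_{\boldsymbol\pi}(k)\bigr|\le\max_{\boldsymbol\pi}\sum_j\chi_{k-1-j}\,\eta_j^\top\sigma\le H\Bigl(\sum_j\tau_j\chi_{k-1-j}^2\Bigr)^{1/2}.
\]
Minkowski's inequality in $L^{q/2}$ and $\sum_j\tau_j\le H$ give $\theta^\circ_k\preceq\nu$. Hence also $y_k^\circ\preceq\nu$.

\emph{Increments.} The vectors $(X_{\boldsymbol\pi}(k))_{\boldsymbol\pi}$ and $(X_{\boldsymbol\pi}(k+1))_{\boldsymbol\pi}$ are jointly Gaussian and have the same law. The sequence $G_{k+1}-G_k=\beta g_k-hG_k$ is the convolution of $g$ with a scalar sequence of $\ell^1$ norm $2\beta$. The variables $g_j(i)$ are independent, so Young's convolution inequality gives
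\[
\E\{X_{\boldsymbol\pi}(k+1)-X_{\boldsymbol\pi}(k)\}^2\le\frac{4\beta^2}n\sum_{j,i}\eta_j(i)^2\sigma_i^2\le4\beta hH^2\sup_j\tau_j .
\]
Lemma~\ref{lem:gauss} and the two bounds on $\tau_j$ yield
\[
\frac{x^\circ_{k+1}-x^\circ_k}h\preceq\nu,\qquad\frac{z^\circ_{k+1}-z^\circ_k}{h(1+b)}\preceq\sqrt{\frac{\beta qH^2}{1+b}}\le\frac\nu H .
\]
By~\eqref{eq:x}, the first bound gives $\ell(z_k^\circ-x_k^\circ)\preceq\nu$, and so $z_k^\circ-x_k^\circ\preceq\nu/H$. By the $z$-equation,
\[
y_k^\circ-z_k^\circ=\frac{z^\circ_{k+1}-z^\circ_k}{h(1+b)}+\frac{b-\ell}{1+b}(z^\circ_k-x^\circ_k)\preceq\nu/H .
\]
Adding the last two estimates gives $y^\circ_k-x^\circ_k\preceq\nu/H$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{watkins} C.~J.~C.~H. Watkins and P.~Dayan. Q-learning. \emph{Machine Learning}, 8:279--292, 1992.
\bibitem{mnih} V.~Mnih et al. Human-level control through deep reinforcement learning. \emph{Nature}, 518:529--533, 2015.
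\bibitem{wang} Z.~Wang, T.~Schaul, M.~Hessel, H.~van Hasselt, M.~Lanctot, and N.~de Freitas. Dueling network architectures for deep reinforcement learning. In \emph{ICML}, 2016.
\bibitem{lee} D.~Lee. Spectral analysis of dueling Q-learning. arXiv:2607.08340, 2026.
\bibitem{zahavy} T.~Zahavy, M.~Haroush, N.~Merlis, D.~J. Mankowitz, and S.~Mannor. Learn what not to learn: Action elimination with deep reinforcement learning. In \emph{NeurIPS}, 2018.
\bibitem{daley} B.~Daley, P.~Nagarajan, M.~White, and M.~C. Machado. An analysis of action-value temporal-difference methods that learn state values. \emph{Reinforcement Learning Journal}, 6:2619--2636, 2025.
\bibitem{tang} Y.~Tang, R.~Munos, M.~Rowland, and M.~Valko. VA-learning as a more efficient alternative to Q-learning. In \emph{ICML}, 2023.
\bibitem{nagarajan} P.~Nagarajan, B.~Daley, M.~White, and M.~C. Machado. Accelerating Q-learning through efficient value-sharing across actions. arXiv:2606.29806, 2026.
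\bibitem{saha} K.~Saha, H.~Masoudi, X.~Sheng, D.~Baumann, J.~Pajarinen, and A.~Mustafin. V-SHARE: Provable convergence guarantees for advantage-based algorithms. arXiv:2610.21448, 2026.
\bibitem{leeswitch} D.~Lee. Lyapunov-certified direct switching theory for Q-learning. arXiv:2604.19569, 2026.
\bibitem{li} G.~Li, C.~Cai, Y.~Chen, Y.~Wei, and Y.~Chi. Is Q-learning minimax optimal? A tight sample complexity analysis. \emph{Operations Research}, 72(1):222--236, 2024.
\bibitem{azar} M.~G. Azar, R.~Munos, and H.~J. Kappen. Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. \emph{Machine Learning}, 91:325--349, 2013.
\bibitem{zurek} M.~Zurek and Y.~Chen. Bellman residual bracketing: Resolving the sample complexity of discounted and average-reward RL. arXiv:2611.19566, 2026.
\bibitem{sidford} A.~Sidford, M.~Wang, X.~Wu, L.~F. Yang, and Y.~Ye. Near-optimal time and sample complexities for solving Markov decision processes with a generative model. In \emph{NeurIPS}, 2018.
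\bibitem{wainwright} M.~J. Wainwright. Variance-reduced Q-learning is minimax optimal. arXiv:1906.04697, 2019.
\bibitem{polyak} X.~Li, W.~Yang, J.~Liang, Z.~Zhang, and M.~I. Jordan. A statistical analysis of Polyak--Ruppert averaged Q-learning. In \emph{AISTATS}, 2023.
\bibitem{baird} L.~C. Baird. Residual algorithms: Reinforcement learning with function approximation. In \emph{ICML}, 1995.
\bibitem{dpp} M.~G. Azar, V.~G\'omez, and H.~J. Kappen. Dynamic policy programming. \emph{Journal of Machine Learning Research}, 13:3207--3245, 2012.
\bibitem{kozuno} T.~Kozuno et al. KL-entropy-regularized RL with a generative model is minimax optimal. arXiv:2205.14211, 2022.
\bibitem{pisier} G.~Pisier. Probabilistic methods in the geometry of Banach spaces. In \emph{Probability and Analysis}, Lecture Notes in Mathematics 1206, pages 167--241. Springer, 1986.
\bibitem{burkholder} D.~L. Burkholder. Martingale transforms. \emph{Annals of Mathematical Statistics}, 37:1494--1504, 1966.
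\bibitem{pinelis} I.~Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. \emph{Annals of Probability}, 22:1679--1706, 1994.
\bibitem{sakhanenko} A.~I. Sakhanenko. Rate of convergence in the invariance principle for variables with exponential moments that are not identically distributed. \emph{Trudy Inst. Mat. SO AN SSSR}, 3:4--49, 1984.
\bibitem{zaitsev} A.~Yu. Zaitsev. Estimates for the strong approximation in multidimensional central limit theorem. In \emph{Proceedings of the International Congress of Mathematicians}, volume III, pages 107--116, 2002.
\end{thebibliography}
\end{document}
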